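# The Cost of Describing the Code in On-line Encoding of Individual Sequences with Side Information at the Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zero-delay coding, at rate $R=\log M$, of an individual sequence of known length $n$, with side information at the decoder. Reani and Merhav gave a scheme which competes with any $N$ scalar source codes once $n\gg(\log N)^2/R$. We show that this quadratic requirement cannot be removed. In the worst case over finite alphabets, side information channels, distortion measures with values in $[0,1]$ and reference sets, the minimax expected redundancy is, up to absolute constants,
$$\min\Big\{1,\ \sqrt{\frac{\log N}{n}}+\frac{(\log N)^2}{nR}\Big\}.$$
The lower bound allows common randomness, while the matching scheme randomizes only at the encoder. If the alphabet has at most $Q$ letters, where $Q\ge(M\log N)^2$, and common randomness is available, the length needed for small redundancy is of order $(1+\min\{\log N,\log Q\}/R)\log N$.

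We then show that the Hamming distortion measure is strictly easier than the worst case. With common randomness, $n\gg(\log N)^{3/2}$ suffices for every alphabet and channel. Finally, we determine the worst-case order of the redundancy for variable-rate coding, for a fixed Lagrange multiplier and reference codewords of bounded length.

## 1 Introduction

An encoder reads a fixed but arbitrary sequence $x_1,\ldots,x_n$, and after each letter it sends one of $M$ symbols over a noiseless channel. A decoder must reconstruct each letter at once. As in the Wyner–Ziv (WZ) problem [2], it also observes the output of a known discrete memoryless channel (DMC) driven by the source. The system is compared with the best of $N$ given scalar codes, called *experts*, and its excess distortion per letter is the *redundancy*. The encoder can learn which experts are good. It must also keep the decoder informed, over the same channel that carries the source.

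Zero-delay coding of individual sequences was initiated by Linder and Lugosi [3]. Weissman and Merhav [4] draw an expert by exponential weighting in each block and transmit its index. Reani and Merhav [1] carried this method over to the WZ setting and to variable-rate codes. For distortion values in $[0,1]$, and ignoring the rounding of description lengths, their fixed-rate bound is
$$3\big((\log N)^2/(2nR)\big)^{1/3}.\tag{1}$$
György and Neu [5], using the Shrinking Dartboard algorithm [6], improved the rate for a fixed reference set to $O(\sqrt{(\log n)/n})$, with side information as well. Lower bounds of order $n^{-1/2}$ follow from statistical fluctuations [5], [7], [8]. Such arguments show only that $n$ must exceed $\log N$. We know of no earlier lower bound that accounts for the second factor $\log N$ in (1), which comes from describing experts.

The first part of this paper determines the minimax redundancy jointly in $n$, $N$ and $R$. The quantity $(\log N)^2/(nR)$ in (1) is unavoidable, but its correct exponent is $1$. It is added to the usual learning term $\sqrt{(\log N)/n}$, and it is the larger of the two terms until $n$ reaches $(\log N)^3/R^2$.

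The second part concerns the two other settings of [1]. For the Hamming measure, the decoder can estimate the weights of all the experts from its side information. This breaks the quadratic barrier. The length needed in this case lies between the orders $\log N$ and $(\log N)^{3/2}$, and we do not determine it. For variable-rate codes with general distortion measures, the barrier remains.

Two difficulties have to be overcome. (i) A general scheme need not name any expert, and it may accumulate partial information about many of them. We therefore construct a source for which useful information is lost at a controlled rate. (ii) To make the two costs add, the expense of changing experts must be recovered during coding. We show that two experts can be combined so as to gain an amount proportional to the square of the difference between their distortions. This gain pays for the descriptions.

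Some ingredients have precedents. Announcing a switch by a random word is due to [5]. Subspaces over $\mathbb F_2$ produce a quadratic threshold in Raz's memory bound for parity learning [9], in a different model and by a different proof. Prediction with a small pool of experts, or with few distinct experts, is studied in [10], [11]. Our Hamming scheme uses correlated sampling with hashing, as in [12], with a rank estimate of the kind given by the Poisson matching lemma [13].

Section 2 defines the problem and states the fixed-rate results. Section 3 proves the lower bounds, and Section 4 presents the scheme. Sections 5 and 6 treat the Hamming measure and variable-rate coding.

## 2 Definition of the On-line WZ Problem

We write $[M]=\{1,\ldots,M\}$, $x^t=(x_1,\ldots,x_t)$ and $\log=\log_2$. Throughout, $M,N\ge2$ and $R=\log M$. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change between statements.

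### 2.1 Definition of the reference set of source codes

As in [1], the source, the side information and the reconstruction share a finite alphabet $\mathcal X$. The DMC is $P(y|x)$, and the distortion measure is $\rho:\mathcal X^2\to[0,1]$. Other bounded measures are covered by scaling.

An expert $a$ consists of maps $e_a:\mathcal X\to[M]$ and $d_a:[M]\times\mathcal X\to\mathcal X$. We keep the convention of [1] that the reconstruction lies in the transmitted cell:
$$e_a(d_a(z,y))=z.\tag{2}$$
Our examples satisfy (2). Among the upper bounds, only that of Section 5 uses it. The distortion of $a$ at time $t$ is
$$\ell_t(a)=\sum_yP(y|x_t)\,\rho\big(x_t,d_a(e_a(x_t),y)\big),$$
which the encoder can compute. A *system* is a tuple $(\mathcal X,P,\rho,\mathcal A)$, where $\mathcal A$ is a set of at most $N$ experts.

### 2.2 The minimax redundancy

In a zero-delay scheme, $z_t\in[M]$ is a function of $x^t$, and $\hat x_t$ is a function of $(z^t,y^t)$. Both may depend on the system, on $n$ and on common randomness. The redundancy of the scheme is
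$$\max_{x^n}\ \frac1n\Big[\mathbb E\sum_{t=1}^n\rho(x_t,\hat x_t)-\min_{a\in\mathcal A}\sum_{t=1}^n\ell_t(a)\Big].$$
We call the bracketed quantity the *regret*. Let $\mathcal R(n,N,M)$ be the supremum over systems of the infimum over schemes of the redundancy. Put
$$\Psi(n,N,M)=\min\Big\{1,\ \sqrt{\frac{\log N}{n}}+\frac{(\log N)^2}{nR}\Big\}.$$

**Theorem 1.** *For all $n\ge1$ and $M,N\ge2$,*
$$c\,\Psi(n,N,M)\le\mathcal R(n,N,M)\le C\,\Psi(n,N,M).$$
*The upper bound is attained with randomization at the encoder only.*

Let $\mathcal R_Q$ be defined in the same way, with the supremum restricted to $|\mathcal X|\le Q$.

**Theorem 2.** *Let $Q\ge(M\log N)^2$ and*
$$n^*=\Big(1+\frac{\min\{\log N,\log Q\}}{R}\Big)\log N.$$
*Then $\mathcal R_Q(n,N,M)\ge c$ for $n\le n^*$, and $\mathcal R_Q(n,N,M)\le C(n^*/n)^{1/3}$ for all $n$.*

## 3 Lower Bounds on the Redundancy

We draw the source at random and bound the average regret. By conditioning on the randomness of the scheme, it suffices to treat deterministic schemes.

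Given $(z^{t-1},y^t)$, the $M$ values of $z_t$ correspond to $M$ reconstructions, which we call the *candidates* at time $t$. In this section $\rho$ takes only the values $0$ and $1$. A *miss* occurs at time $t$ if every candidate has distortion $1$ relative to $x_t$. The total distortion is at least the number of misses.

### 3.1 The cost of learning

The first bound is the standard fluctuation argument, placed in the WZ setting.

**Lemma 1.** *Let $\nu=\min\{n,\lfloor\log N\rfloor\}$. There are a system with Hamming distortion and $|\mathcal X|=2\nu M$, and a random source, for which the expected number of misses of any scheme exceeds the expected distortion of the best expert by at least $\sqrt{n\nu}/4$.*

**Proof.** Let $\mathcal X=[\nu]\times\{-1,1\}\times[M]$, and let the DMC map $(i,s,u)$ to $(i,1,1)$. For $a\in\{-1,1\}^\nu$, the expert sends $u$ and reconstructs $(i,a_i,u)$.

Fix the sequence $i_t$ so that each value appears at least $\lfloor n/\nu\rfloor\ge n/(2\nu)$ times. Draw the pairs $(s_t,u_t)$ independently and uniformly. Given the past, $x_t$ is uniform on $2M$ letters, so a miss has probability at least $1/2$.

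The best expert has distortion $n/2-\frac12\sum_i|\sum_{t:i_t=i}s_t|$. By Khinchine's inequality (see [7]), a sum of $k$ independent fair signs has mean absolute value at least $\sqrt{k/2}$. The claim follows. ∎

### 3.2 The cost of description

#### 3.2.1 Definition of the system

Fix integers $\nu\ge1$ and $\kappa\ge16R$. Equip $\mathbb F_2^{2\kappa}$ with the nondegenerate bilinear form
$$[v,\hat v]=\sum_{j=1}^\kappa(v_j\hat v_{\kappa+j}+v_{\kappa+j}\hat v_j).$$
Say that $\hat v$ *covers* $v$ if either $\hat v\ne0$ and $[v,\hat v]=0$, or $\hat v=v=0$. Let
$$\mathcal X=[\nu]\times\mathbb F_2^{2\kappa}\times[M].$$
The distortion between $(i,v,u)$ and $(\hat i,\hat v,\hat u)$ is $0$ if $\hat u=u$ and $\hat v$ covers $v$. Otherwise it is $1$. In particular, $\rho(x,x)=0$.

The DMC maps $(i,v,u)$ to $(i,0,1)$. There is one expert for each $a\in(\mathbb F_2^{2\kappa})^\nu$. It sends $u$ and reconstructs $(i,a_i,u)$. Thus
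$$|\mathcal A|=4^{\nu\kappa},\qquad|\mathcal X|=\nu4^\kappa M.$$

#### 3.2.2 Definition of the source

Independently for each $i\in[\nu]$, draw subspaces
$$V_{i,1}\supset V_{i,2}\supset\cdots\supset V_{i,\kappa+1}=\{0\}.$$
Here $V_{i,1}$ is a uniformly chosen subspace of dimension $\kappa$, and $V_{i,k+1}$ is a uniformly chosen hyperplane of $V_{i,k}$.

Time is divided into phases $(i,k)\in[\nu]\times[\kappa]$, taken in lexicographic order. Each has length
$$D=\lfloor\kappa/(16R)\rfloor\ge\kappa/(32R).$$
In phase $(i,k)$, the letters are $(i,v_t,u_t)$, where the pairs $(v_t,u_t)$ are drawn independently and uniformly from $V_{i,k}^\perp\times[M]$. We truncate the source at time $n$, or prolong the last phase to time $n$. Put $n_0=\min\{n,\nu\kappa D\}$.

The expert whose $a_i$ is the nonzero element of $V_{i,\kappa}$, for every $i$, has zero distortion.

**Lemma 2.** *Suppose that each $z_t$ is a function of $x^t$, that $H(z^{n_0})\le2n_0R$, and that the $M$ candidates at time $t$ are functions of $z^{t-1}$. Then the expected number of misses up to time $n_0$ is at least*
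$$\frac{n_0}4\ \ge\ \frac14\min\Big\{n,\frac{\nu\kappa^2}{32R}\Big\}.\tag{3}$$

Every deterministic fixed-rate scheme meets these conditions, because $y^n$ is not random here. The spare factor $2$ in the entropy condition is for Section 6.

**Proof.** Fix $i$ and write $V_k=V_{i,k}$. Let $Z_k$ be the part of $z^{n_0}$ sent by the end of phase $(i,k)$, and let $Z_0$ be the part sent before phase $(i,1)$. By causality, $Z_k-V_k-V_{k+1}$ is a Markov chain. Hence
$$A_{i,k}:=I(V_k;Z_k\mid V_{k+1})=I(V_k;Z_k)-I(V_{k+1};Z_k).$$
This is the information that the decoder loses when the subspace shrinks. We also have $I(V_1;Z_0)=0$ and
$$I(V_k;Z_k)\le I(V_k;Z_{k-1})+H(Z_k\mid Z_{k-1}).$$
Summing over $k$ gives $\sum_kA_{i,k}\le H(Z_\kappa\mid Z_0)$. Summing over $i$ then gives
$$\sum_{i,k}A_{i,k}\le H(z^{n_0})\le2n_0R.\tag{4}$$

Next we show that knowledge of a good reconstruction forces a large loss. Let $\hat v$ be any function of $Z_k$, and let $\pi=\Pr\{\hat v\in V_k\setminus\{0\}\}$. A fixed nonzero vector of $V_k$ lies outside a random hyperplane with probability at least $1/2$. By the Markov property, the span of $V_{k+1}$ and $\hat v$ therefore equals $V_k$ with probability at least $\pi/2$.

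Given $V_{k+1}$ alone, $V_k$ is, by symmetry, uniform over $2^{\kappa+k}-1\ge2^\kappa$ subspaces. Fano's inequality yields
$$A_{i,k}\ge\frac{\pi\kappa}2-1.\tag{5}$$

Now take a time $t\le n_0$ in phase $(i,k)$, and one candidate $(\hat i,\hat v,\hat u)$. Given the subspaces and the past, $(v_t,u_t)$ is uniform on $V_k^\perp\times[M]$. Since $(V_k^\perp)^\perp=V_k$, a vector outside $V_k\setminus\{0\}$ covers $v_t$ with probability at most $1/2$. By (5), the candidate has zero distortion with probability at most
$$\frac1M\Big(\frac12+\frac\pi2\Big)\le\frac1M\Big(\frac12+\frac{A_{i,k}+1}{\kappa}\Big).$$
Sum over the candidates and over $t\le n_0$, and use (4). The expected number of times without a miss is at most
$$\frac{n_0}2+\frac{2n_0RD+n_0}{\kappa}\le n_0\Big(\frac12+\frac18+\frac1{16}\Big)<\frac{3n_0}4.\qquad∎$$

### 3.3 Proof of the lower bounds in Theorems 1 and 2

Lemma 1 gives $\mathcal R\ge c\min\{1,\sqrt{(\log N)/n}\}$. Let $\kappa=\lfloor(\log N)/2\rfloor$. If $\kappa\ge16R$, Lemma 2 with $\nu=1$ gives $\mathcal R\ge c\min\{1,(\log N)^2/(nR)\}$, and the two bounds together give $c\Psi$. If $\kappa<16R$, then $\log N\le34R$, and the first bound alone is at least $c\Psi$.

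For Theorem 2, put $\Lambda=\min\{\log N,\log Q\}$ and $\kappa=\lfloor\Lambda/4\rfloor$. If $\kappa\ge16R$, take $\nu=\lfloor(\log N)/(2\kappa)\rfloor$. Then
$$|\mathcal A|\le N,\qquad|\mathcal X|\le(M\log N)\sqrt Q\le Q,\qquad\frac{\nu\kappa^2}R\ge\frac{\kappa\log N}{4R}\ge cn^*,$$
so (3) gives the claim. If $\kappa<16R$, then $n^*\le69\log N$, and Lemma 1 suffices. Its alphabet has at most $2M\log N\le Q$ letters. ∎

## 4 An On-line WZ Scheme with Redundancy of Optimal Order

The source sequence is now fixed. We use blocks of length $L=2^J$. In each block, the decoder holds the indexes of two experts.

### 4.1 Coding one block with two experts

Fix experts $a,b$. For an interval $I$ of the block, let
$$S_I=\sum_{t\in I}(\ell_t(a)-\ell_t(b)),$$
and let $S$ be this sum over the whole block. For the moment, suppose that both ends know the following independent random choices:

- a *marker* $\mu^J$, uniform on $\{1,2\}^J$;
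- a *default* expert, chosen from $a,b$ by a fair coin;
- a *level* $j\in\{0,\ldots,J-1\}$, chosen with probability $2^j/L$.

With the remaining probability $1/L$ there is no level, and the default is used throughout. Put
$$w_j=\frac12+\frac1{2(j+2)},\qquad j\ge-1.$$

At level $j$, split the block into consecutive pairs $(I,I')$ of intervals of length $2^j$. We describe the procedure for default $a$. For default $b$, exchange the experts, which changes the sign of every $S_I$.

On $I$, both ends use $a$. At the start of $I'$, the encoder decides to switch with probability $w_j2^{-j}\max\{S_I,0\}$.

- If it switches, it sends $\mu^{j+1}$ and uses $b$ on the rest of $I'$. This is possible since $j+1\le2^j$.
- Otherwise it uses $a$ on $I'$, with one exception. If the first $j+1$ symbols would spell $\mu^{j+1}$, it alters the last of them.

The decoder applies $d_a$ to the first $j+1$ symbols of $I'$. On the rest of $I'$, it applies $d_b$ if those symbols spell $\mu^{j+1}$, and $d_a$ otherwise. All these operations have zero delay.

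**Lemma 3.** *The expected distortion of this procedure on the block is at most*
$$\frac12\sum_t(\ell_t(a)+\ell_t(b))-\frac{S^2}{8L}+89.$$

**Proof.** With default $a$, a switch adds at most $-S_{I'}+j+1$ to the distortion of the default. An alteration adds at most $1$, and has probability at most $2^{-j-1}$. Averaging over the two defaults, the pair $(I,I')$ adds at most
$$w_j2^{-j-1}\big(-S_IS_{I'}+(j+1)|S_I|\big)+2^{-j-1}.$$

Let $T_j$ be the sum of $S_I^2$ over all dyadic intervals of length $2^j$. Then $T_0\le L$ and $T_J=S^2$. Level $j$ has $L2^{-j-1}$ pairs, and their products $S_IS_{I'}$ sum to $(T_{j+1}-T_j)/2$. Averaging over the level, the excess over the mean distortion of the two experts is at most
$$-\frac1{4L}\sum_{j<J}w_j(T_{j+1}-T_j)+\frac1{2L}\sum_{j<J}\sum_{(I,I')}(j+1)|S_I|+\frac12.\tag{6}$$

Let $\gamma_j=w_{j-1}-w_j=1/(2(j+1)(j+2))$. Summation by parts gives
$$\sum_{j<J}w_j(T_{j+1}-T_j)=w_{J-1}T_J-T_0+\sum_{j<J}\gamma_jT_j\ge\frac{S^2}2-L+\sum_{j<J}\gamma_jT_j.$$
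Also $(j+1)|S_I|\le\gamma_jS_I^2/2+(j+1)^3(j+2)$. So the second term of (6) is at most
$$\frac1{4L}\sum_{j<J}\gamma_jT_j+\frac12\sum_{i\ge1}\frac{i^4+i^3}{2^i}=\frac1{4L}\sum_{j<J}\gamma_jT_j+88.$$
The sums containing $\gamma_j$ cancel, and (6) is at most $-S^2/(8L)+\frac14+88+\frac12$. ∎

### 4.2 Definition of the weights

Let $f_k(a)\in[0,1]$ be the average of $\ell_t(a)$ over block $k$, and put $\eta=1/10$. Each expert has a *weight* $W_k(a)>0$ and an *offset* $s_k(a)\in(-\eta,\eta)$. Initially $W_1(a)=1$ and $s_1(a)=0$. Define two distributions on $\mathcal A$ by
$$q_k(a)\propto W_k(a),\qquad p_k(a)\propto W_k(a)(1+2s_k(a)).$$
Since $1+2s_k(a)\in(0.8,1.2)$, for all $a,b$ we have
$$\Big|\frac{p_k(a)}{q_k(a)}-\frac{p_k(b)}{q_k(b)}\Big|\le\frac12.\tag{7}$$

After block $k$, let $r_k(a)=\langle p_k,f_k\rangle-f_k(a)$ and $s'(a)=s_k(a)+\eta r_k(a)$. Update by
$$\big(W_{k+1}(a),s_{k+1}(a)\big)=\begin{cases}\big(W_k(a),\,s'(a)\big)&\text{if }|s'(a)|<\eta,\\[2pt]\big(W_k(a)e^{s'(a)},\,0\big)&\text{otherwise.}\end{cases}\tag{8}$$
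We call the second case a *reset*. By induction,
$$W_k(a)e^{s_k(a)}=\exp\Big\{\eta\sum_{i<k}r_i(a)\Big\}.\tag{9}$$
Thus $q_k$ is a rounded form of exponential weighting which moves only at resets. Write
$$\sigma_k^2=\operatorname{Var}_{q_k}(f_k),\qquad\epsilon_k=\|q_{k+1}-q_k\|_1.$$

**Lemma 4.** *For every $K$ and every expert $a$,*
$$\sum_{k\le K}r_k(a)+\frac1{12}\sum_{k\le K}\epsilon_k\le10\ln N+\frac18\sum_{k\le K}\sigma_k^2.$$

**Proof.** Let $\varphi(s)=1+s+s^2$. Define
$$\Phi_k=\sum_aW_k(a)\varphi(s_k(a)),\qquad\Phi_k'=\sum_aW_k(a)\varphi(s'(a)).$$
Because $\langle p_k,r_k\rangle=0$, the linear term in the expansion of $\Phi_k'$ vanishes, and
$$\Phi_k'=\Phi_k+\eta^2\|W_k\|_1\langle q_k,r_k^2\rangle.$$
By (7), $p_k/q_k$ has variance at most $1/16$ under $q_k$. Hence
$$\langle q_k,r_k^2\rangle=\sigma_k^2+\operatorname{Cov}_{q_k}(p_k/q_k,f_k)^2\le\tfrac{17}{16}\sigma_k^2.$$
Since $\Phi_k\ge0.9\|W_k\|_1$, we obtain
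$$\ln\Phi_k'\le\ln\Phi_k+\tfrac54\eta^2\sigma_k^2.\tag{10}$$

At a reset, $0.1\le|s'|\le0.2$. In this range,
$$\varphi(s')-e^{s'}\ge s'^2/4,\qquad|e^{s'}-1|\le1.2|s'|\le12s'^2.$$
It follows that $\|W_{k+1}-W_k\|_1\le48(\Phi_k'-\Phi_{k+1})$. Using $\Phi_k'\le1.24\|W_k\|_1$, we get
$$\epsilon_k\le\frac{2\|W_{k+1}-W_k\|_1}{\|W_k\|_1}\le120\,\frac{\Phi_k'-\Phi_{k+1}}{\Phi_k'}\le120\ln\frac{\Phi_k'}{\Phi_{k+1}}.\tag{11}$$

Combine (10) and (11), and sum over $k$. As $\Phi_1\le N$,
$$\ln\Phi_{K+1}\le\ln N+\tfrac54\eta^2\sum_k\sigma_k^2-\tfrac1{120}\sum_k\epsilon_k.$$
Finally, $\varphi(s)\ge e^s$ for $|s|<\eta$, so (9) gives $\ln\Phi_{K+1}\ge\eta\sum_kr_k(a)$. Divide by $\eta$. ∎

### 4.3 The on-line algorithm

We need samples from $q_k$ that seldom change. Draw independent unit exponential variables $\xi_a$, $a\in\mathcal A$, once, and let
$$a_k=\arg\min_a\ \xi_a/q_k(a).\tag{12}$$
Then $a_k$ has law $q_k$. Writing $q=q_k$ and $q'=q_{k+1}$, integration over $\xi_a$ gives
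$$\Pr\{a_k=a_{k+1}=a\}=\Big(\sum_b\max\Big\{\frac{q(b)}{q(a)},\frac{q'(b)}{q'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{q(a),q'(a)\}}{1+\epsilon_k/2}.$$
Summing over $a$ yields the standard coupling bound
$$\Pr\{a_{k+1}\ne a_k\}\le\epsilon_k.\tag{13}$$
Define $b_k$ in the same way from a second, independent family of exponential variables.

Let $m\ge1$ be the number of channel symbols used to describe an expert, and assume $L\ge48m$.

*The algorithm.* The encoder first draws the marker and the two exponential families. In block $k$ it acts as follows.

1. Compute $p_k$, $q_k$, $a_k$ and $b_k$.
2. Choose *switching mode* or *plain mode* by a fair coin.
3. In switching mode, draw a default and a level as in Subsection 4.1. To draw the level, toss a fair coin until the first head, at most $J$ times. A first head at toss $i$ gives level $J-i$.
4. In plain mode, take $a_k$ as the default with probability
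$$\frac12+\frac{p_k(a_k)}{q_k(a_k)}-\frac{p_k(b_k)}{q_k(b_k)},$$
and otherwise take $b_k$. This is a probability by (7).
5. Send a header. Four binary symbols give the mode, which of the two experts is the default, and which of them are new. They are followed by the coin tosses and by the descriptions of the new experts. In the first block both experts are new, and the marker is sent too. The decoder outputs arbitrary letters during the header.
6. In plain mode, use the default for the rest of the block. In switching mode, follow Subsection 4.1 for the rest of the block, except that both ends simply use the default on any $I'$ which starts inside the header.
7. Update the weights by (8).

The header is self-delimiting. Its length $h_k$ is at most $4+2m+2J\le L$. Given a table of the experts' distortions on each letter, the algorithm takes $O(nN)$ arithmetic operations. We do not claim an efficient implementation for the exponentially large structured sets of [1].

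**Lemma 5.** *If the decoder is given the correct expert whenever a description is sent, the regret is at most $13L\log N+57n/L$.*

**Proof.** Extend the source arbitrarily to $K=\lceil n/L\rceil$ full blocks. The original regret exceeds that of the extended sequence by at most $L$.

First suppose that the headers are delivered for free. The experts $a_k,b_k$ are independent with law $q_k$, so $\mathbb ES^2=2L^2\sigma_k^2$. They are also independent of the marker. By Lemma 3, switching mode has expected distortion at most
$$L\langle q_k,f_k\rangle-L\sigma_k^2/4+89.$$
In plain mode, the default equals $a$ with probability
$$2q_k(a)\Big(\frac12+\frac{p_k(a)}{q_k(a)}-1\Big)=2p_k(a)-q_k(a).$$
Averaging the two modes, block $k$ has expected distortion at most
$$L\langle p_k,f_k\rangle-L\sigma_k^2/8+45.$$
By Lemma 4, the regret with free headers is therefore at most
$$10L\ln N+45K-\frac L{12}\sum_k\epsilon_k.\tag{14}$$

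Now we account for the headers. An interval $I'$ which starts within the first $h_k$ positions is preceded by an interval of the same length, so it ends before position $2h_k$. After that position, the reconstructions agree with those obtained with free headers. The additional distortion is thus at most $2\sum_kh_k$.

The mean number of coin tosses in a block is at most $2$. By (13),
$$2\,\mathbb E\sum_kh_k\le12K+4m\sum_k\epsilon_k+4m+2J.$$
Since $4m\le L/12$, the negative term in (14) pays for all the changes of experts. Also $4m+2J\le L$. The regret is at most $10L\ln N+57K+2L$, which implies the claim because $L\ge64$. ∎

**Proof of the upper bound in Theorem 1.** Describe each expert by its index, so that $m=\lceil(\log N)/R\rceil$. Let $L$ be the smallest power of two which is at least $\max\{48m,\sqrt{n/\log N}\}$. Lemma 5 bounds the regret by
$$C\Big(\sqrt{n\log N}+\frac{(\log N)^2}R+\log N\Big).$$
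If $n\ge\log N$, the first term absorbs the last. In all cases the regret is at most $n$. The decoder uses no randomness. ∎

### 4.4 Alphabets of limited size

**Proof of the upper bound in Theorem 2.** We may assume that $\varepsilon=(n^*/n)^{1/3}\le1$. If $N\le Q$, Theorem 1 suffices. Otherwise we transmit samples of the source, in the spirit of [3] and of label efficient prediction [7].

Put $m=\lceil(\log Q)/R\rceil$ and $F=\lceil m/\varepsilon\rceil$. Each round consists of $F$ letters coded by one expert, followed by $m$ symbols which identify a uniformly chosen one of these letters. Both ends run exponential weighting on the sampled letters, and draw the next expert with common randomness.

Over $K$ rounds with losses in $[0,1]$, exponential weighting has regret at most $\sqrt{(K/2)\ln N}$ [7, Theorem 2.2]. The sampled loss is an unbiased estimate of the average over the $F$ letters, and it is independent of the expert used in that round. There are at most $n/F$ complete rounds, so the total regret is at most
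$$\sqrt{nF\ln N}+mn/F+F+m.$$
Since $m\log N\le n^*=\varepsilon^3n$, this is at most $C\varepsilon n$. ∎

## 5 The Hamming Distortion Measure

The example of Subsection 3.2 does not use the Hamming measure. The next theorem shows that no example with that measure can give the quadratic bound.

**Theorem 3.** *For every system with Hamming distortion, there is a zero-delay scheme with common randomness whose redundancy is at most $C(\log N)^{3/4}/\sqrt n$.*

For instance, let $M=2$ and $n=\lfloor(\log N)^\alpha\rfloor$ with $3/2<\alpha\le2$. As $N\to\infty$, the Hamming redundancy tends to zero uniformly over systems, whereas $\mathcal R(n,N,2)\ge c$.

**Proof.** We may assume $n\ge(\log N)^{3/2}$. Put
$$\beta=\sqrt n\,(\log N)^{-1/4}\ge n^{1/3},\qquad m=\lceil C_2\beta\rceil,$$
where $C_2\ge1$ is chosen below. Let $L$ and $F$ be the smallest powers of two with $L\ge48m$ and $F\ge\sqrt n\,(\log N)^{-3/4}$. Then $F$ divides $L$, and $nF/L^2\le2\beta$.

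Divide time into *frames* of $F$ ordinary positions followed by one reserved position. Run the algorithm of Subsection 4.3 on the ordinary positions, with the two exponential families known to both ends. We shall use the reserved positions to make descriptions of length $m$ sufficient.

*Estimating the weights.* In frame $i$, use fresh common randomness to choose a uniform ordinary position $t$ and a uniformly random function $\psi:\mathcal X\to[M]$. The reserved position carries $\psi(x_t)$. For every expert, the decoder computes
$$\chi_i(a)=\big|\{z\in[M]:\psi(d_a(z,y_t))=\psi(x_t)\}\big|.$$

By (2), the $M$ letters $d_a(z,y_t)$ are distinct, and they include $x_t$ exactly when $a$ reconstructs $x_t$ correctly. Given $(t,y_t)$, the count has law $1+\mathrm{Bin}(M-1,1/M)$ in that case, and $\mathrm{Bin}(M,1/M)$ otherwise. Let $\bar\ell_i(a)$ be the average distortion of $a$ over the ordinary positions of the frame. Then
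$$\mathbb E\chi_i(a)=1+(1-1/M)(1-\bar\ell_i(a))\le2,\qquad\mathbb Ee^{\chi_i(a)}\le e^e.\tag{15}$$
The inequality $e^u\le1+u+u^2e^{|u|}/2$ and (15) give
$$\mathbb Ee^{\theta(\chi_i(a)-\mathbb E\chi_i(a))}\le e^{C_1\theta^2}\qquad\text{for }|\theta|\le1/2.\tag{16}$$

Let $\lambda=\frac{\eta F}{L}\cdot\frac M{M-1}\le\frac F{5L}$. Before block $k$, the decoder forms
$$\hat W_k(a)=\exp\Big\{\lambda\sum_i\chi_i(a)\Big\},$$
where the sum runs over the frames of the earlier blocks. Put $\zeta(a)=\lambda\sum_i(\chi_i(a)-\mathbb E\chi_i(a))$. By (9) and (15),
$$\hat W_k(a)\propto q_k(a)\,\omega(a),\qquad\omega(a)=e^{s_k(a)+\zeta(a)}.$$
The frames are independent, and the sum has at most $n/F$ terms. So (16) gives $\mathbb Ee^{\pm2\zeta(a)}\le e^{C_1nF/L^2}\le e^{2C_1\beta}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\omega(b)/\omega(a)]\le2e^{2C_1\beta}\qquad\text{for all }a,b.\tag{17}$$

*Describing an expert.* Using common randomness, give each expert an independent uniform label in $[M]^m$. The encoder describes $a_k$ by its label. Among the experts with that label, the decoder chooses the one minimizing $\xi_a/\hat W_k(a)$.

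Let $\tau=\min_a\xi_a/q_k(a)$. It is a unit exponential variable, and $\tau$, $a_k$ and $\omega$ are independent. Condition on $\tau$, on $\omega$ and on $a_k=a$. For $b\ne a$, the variable $\xi_b/q_k(b)-\tau$ is then exponential with rate $q_k(b)$. Expert $b$ precedes $a$ in the decoder's order only if
$$\xi_b/q_k(b)\le\tau\,\omega(b)/\omega(a),$$
and this has conditional probability at most $q_k(b)\,\tau\,\omega(b)/\omega(a)$.

By (17), the expected number of experts preceding $a_k$ is at most $2e^{2C_1\beta}$. The labels are independent of this order. Hence the probability that one of these experts shares the label of $a_k$ is at most $2e^{2C_1\beta}2^{-m}$. Since $\beta\ge n^{1/3}$, a large enough absolute constant $C_2$ makes this at most $n^{-2}$. The same argument applies to $b_k$.

*The regret.* Some description is decoded wrongly with probability at most $2/n$. This adds at most $2$ to the expected distortion. The reserved positions add at most $n/F$. By Lemma 5, the regret is at most
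$$13L\log N+57n/L+n/F+2\le C\sqrt n\,(\log N)^{3/4}.\qquad∎$$

## 6 Variable-Rate Coding

Now each expert sends its cell index with its own binary prefix code, which has at least two words and lengths at most $l_{\max}$. As in [1], the Lagrangian cost (LC) of a letter is its distortion plus $\delta>0$ times the number of bits sent.

A zero-delay scheme sends, at each time, a nonempty word of a prefix code determined by the earlier words and the common randomness. We put no limit on the size or the lengths of this code. Let $\mathcal R^{\rm LC}(n,N)$ be the minimax LC redundancy, in the worst case over such systems.

**Theorem 4.** *For all $\delta>0$, $l_{\max}\ge1$, $n\ge1$ and $N\ge2$,*
$$c\min\{1,\delta\}\,\Psi(n,N,2)\le\mathcal R^{\rm LC}(n,N)\le C(1+\delta l_{\max})\,\Psi(n,N,2).$$

**Proof.** For the upper bound, use the scheme of Section 4, with $\ell_t(a)$ equal to the expected LC of $a$ divided by $1+\delta l_{\max}$. Send headers at one bit per letter, with $m=\lceil\log N\rceil$. Send the marker symbols as the first two codewords of the default expert, and send an altered symbol as another codeword of that expert. The decoder always knows which prefix code is in force, and every normalized cost lies in $[0,1]$. Lemmas 3–5 therefore apply unchanged.

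For the lower bound, put $\delta'=\min\{1,\delta\}$. Take the two systems of Section 3 with $M=2$, one-bit codewords, and the distortion multiplied by $\delta'$. Fix the randomness of the scheme. Define the candidates to be the reconstructions attached to its one-bit words. There are at most two, and we add arbitrary ones if there are fewer. A miss now means that both have positive distortion.

Every letter costs at least $\delta$. At a miss, the scheme either sends an additional bit or suffers distortion $\delta'$. Hence
$$\text{total LC}\ \ge\ \delta n+\delta'\cdot(\text{number of misses}).\tag{18}$$
Every expert pays exactly $\delta n$ for its bits. In the first system, Lemma 1 and (18) give regret at least $\delta'\sqrt{n\nu}/4$.

In the second system, the best expert has total LC equal to $\delta n$. If the first $n_0$ words have expected total length greater than $2n_0$, the regret is at least $\delta n_0$. Otherwise $H(z^{n_0})\le2n_0$, because their possible concatenations form a prefix code. Lemma 2 and (18) then give regret at least $\delta'n_0/4$. The two systems are combined as in Subsection 3.3. ∎
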